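# Exact Diminishing Returns to Pooling Customer Data: An Asymptotically Optimal Bandit Algorithm with Concave Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bernstein, Modaresi and Sauré study the gain from pooling the data of customer profiles with identical preferences. They show that an approximate lower bound on this gain is concave in the number of profiles, and increasing for long enough seasons. We treat the gain itself, in the same setting: one product per customer, unit prices, Bernoulli purchases, and clusters known to the pooling retailer. Under UCB1, the algorithm they use, the true gain can be neither increasing nor concave. We construct a Bernoulli bandit algorithm whose expected regret is concave in time on every instance. It needs no horizon, attains the Lai–Robbins constant, and has worst-case regret $t^{1/2+o(1)}$ for a fixed number of products. Under this algorithm, with uniform arrivals within clusters, the true gain is nondecreasing and concave for every season length. We also find the leading term of the gain. Finally, for many equally frequent profiles, we determine to first order how long pooling *all* customers beats treating each profile separately.

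**Keywords:** Assortment Personalization, Pooling, Multi-Armed Bandit, Monotone Learning

## 1 Introduction

**Motivation and Objective.** A retailer can learn about each customer profile separately or share data among similar profiles. Bernstein, Modaresi and Sauré (2019), henceforth BMS, prove two theorems about this choice. Their Theorem 1 says that returns to sharing data within a cluster are increasing and diminishing in the number of profiles. Their Theorem 2 says that sharing data across dissimilar profiles can help in the short term.

As BMS make clear, both theorems concern a surrogate for the regret difference. The surrogate evaluates an asymptotic lower bound at a finite horizon, applies a Taylor approximation, and subtracts an upper bound for UCB1. Its shape does not determine the shape of the true difference. Our objective is to obtain both conclusions for true expected regrets.

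**Model.** We keep the setting of Section 6 of BMS. Three policies run the same *base algorithm*: once per profile (data-intensive), once per cluster (semi-oracle), or once for the whole market (pooling).

**Main Contributions.**

*We construct an asymptotically optimal algorithm that never gets worse.* On every Bernoulli instance, its expected reward is nondecreasing from each customer to the next. It attains the Lai–Robbins constant and has worst-case regret $t^{1/2+o(1)}$ for a fixed number of products (Theorem 1).

*We prove diminishing returns exactly.* With this base algorithm, the true gain of the semi-oracle is nonnegative for every horizon and arrival distribution. With uniform arrivals within clusters, it is nondecreasing and concave in the number of profiles, without the horizon condition of BMS. We also identify its leading term as the traffic of every profile grows (Theorem 2). Some change of base algorithm is needed: under UCB1, monotonicity and concavity fail on every two-product instance with distinct means in $(0,1)$ (Proposition 1).

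*We determine the short-term window.* With the same algorithm and uniform arrivals, pooling everyone wins for large enough numbers of profiles unless all products are equally popular on average, provided there are more customers than products. No threshold on the share of the largest cluster is needed. When the clusters do not share a best product, we locate the end of the window to first order (Theorem 3).

**Organization of the Paper.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 presents the algorithm, Section 5 applies it to pooling, and Section 6 concludes. Appendix A contains all proofs.

## 2 Literature Review

**Bandits with Clustered Customers.** Maillard and Mannor (2014), Gentile et al. (2014), Pal et al. (2023) and Lee et al. (2023) bound regret when the clusters are unknown. Lu and Zhang (2026) obtain the minimax rate $\widetilde O(\sqrt{K(I+N)T})$ for $K$ clusters, $I$ profiles, $N$ products and $T$ customers. Rates of this kind do not determine the effect of one more profile at a given horizon, which is our question.

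**Monotone Learning.** Absolutely expedient learning automata improve in expectation at each step (Lakshmivarahan and Thathachar 1973). The closest work to our Theorem 1 is Mansour, Slivkins and Wu (2018). They study bandit algorithms with nondecreasing expected reward and give monotone variants of standard methods, including a horizon-tuned form of successive elimination. Sellke and Slivkins (2021) show that Thompson Sampling is monotone on average over an independent prior. We know of no earlier algorithm that is monotone on every instance and also attains the Lai–Robbins constant.

**Methodological Background.** Bousquet et al. (2022) make classifiers monotone by offsetting rare harmful updates with a decreasing amount of noise. We use this idea with exploration in the role of noise. Attaining the Lai–Robbins constant in batches, by testing other arms against a well-estimated leader, follows work such as Jin et al. (2021). The differentiation formula in Appendix A is that of Margulis and Russo (Russo 1981). The passage from concave regret to a concave gain is elementary and applies to any monotone algorithm.

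## 3 Model and Preliminaries

**Problem Definition.** There are $N\ge2$ products, indexed by $\mathcal N$, and $T$ customers. Each customer independently has profile $i\in\{1,\dots,I\}$ with probability $p_i>0$, and is shown one product of unit price. The profiles form clusters $\mathcal I_1,\dots,\mathcal I_K$, with $I_k=|\mathcal I_k|$ and $P_k=\sum_{i\in\mathcal I_k}p_i$. A customer in cluster $k$ who is shown product $j$ buys with probability $\mu^k_j\in(0,1)$. Each $\mu^k$ has a unique largest coordinate.

**Base Algorithm.** A base algorithm serves a homogeneous stream with purchase probabilities $\mu\in[0,1]^N$. Put $\mu_*=\max_j\mu_j$ and $\Delta_j=\mu_*-\mu_j$. Let $g_t(\mu)$ be the expected gap of the product shown to the $t$-th customer, and let $r(t;\mu)=\sum_{i\le t}g_i(\mu)$. With $D$ the Bernoulli Kullback–Leibler divergence, define
$$c(\mu)=\sum_{j:\Delta_j>0}\frac{\Delta_j}{D(\mu_j,\mu_*)}.$$

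We use two published results:

- If $r(t;\mu)=o(t^a)$ for all $a>0$ and all $\mu$, then $\liminf r(t;\mu)/\ln t\ge c(\mu)$ for every $\mu\in(0,1)^N$ (Lai and Robbins 1985).
- UCB1 has $r(t;\mu)=O(\ln t)$ for every $\mu$ (Auer et al. 2002).

**Regret Gaps.** Define
$$f_k(p)=\mathbb E\,r(\mathrm{Bin}(T,p);\mu^k),\qquad \bar\mu=\sum_kP_k\mu^k,\qquad \delta=\sum_kP_k\mu^k_*-\bar\mu_* .$$
The pooling policy faces a homogeneous stream with means $\bar\mu$. The three regrets are therefore exactly
$$R_{d\text{-}int}=\sum_k\sum_{i\in\mathcal I_k}f_k(p_i),\qquad R_{s\text{-}orc}=\sum_kf_k(P_k),\qquad R_{pool}=T\delta+r(T;\bar\mu).\tag{1}$$
Following BMS, set $G_1=R_{d\text{-}int}-R_{s\text{-}orc}$ and $G_2=R_{d\text{-}int}-R_{pool}$.

## 4 A Base Algorithm with Concave Regret

### 4.1 Test-and-Audit Algorithm

Asymptotic optimality requires returning to rejected products indefinitely, and each return tends to lower the expected reward. The *test-and-audit* (TA) algorithm spreads these returns evenly over rapidly growing epochs. It checks a rejected product cheaply, and follows a failed check with a more expensive audit before changing its decision.

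Epochs are indexed by $m\ge m_0$, where $m_0$ depends only on $N$. Epoch $m$ serves $L_m$ customers, and its parameters are
$$L_m=\lceil e^{m^2}\rceil,\quad \varepsilon_m=m^3e^{-m^2/2},\quad M_m=\lceil m^3/\varepsilon_m^2\rceil,$$
$$v_m=\lceil\sqrt m\rceil,\quad u_m=2m+11,\quad \eta_m=m^{-1/8}.$$

The *state* at epoch $m$ consists of a nonempty active set $A_m$ and a margin $h_j$ for each excluded product $j\notin A_m$. For excluded $j$, put
$$d_{mj}=\frac{h_j}{4m(m+1)},\qquad M_{mj}=\lceil m^3/d_{mj}^2\rceil.$$
Each epoch is either *ordinary* or an *audit*. The first epoch is ordinary and has $A_{m_0}=\mathcal N$.

**Step 0 (Ranking).** Before the first epoch, offer each product once, in uniformly random order. Rank the purchased products above the others, breaking ties uniformly at random. The ranking is never revised, and these outcomes have no other use.

**Step 1 (Schedule).** Fix all offers of epoch $m$ in advance:

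- Every product receives $v_m$ *pilot* offers.
- Every active product receives $M_m$ *main* offers.
- Every excluded product $j$ receives $n_{mj}$ main offers, specified below.
- All remaining offers go to the highest-ranked active product, and their outcomes are ignored.

In an audit, $n_{mj}=M_{mj}$. In an ordinary epoch, let $\tilde\mu$ be the pilot means of the previous epoch, and put
$$a=\tilde\mu_j+3\eta_m,\qquad b=\min_{l\in A_m}\tilde\mu_l-2\eta_m .$$
If $a<b$, then $n_{mj}$ is the integer in $[e^{-m}M_{mj},M_{mj}]$ nearest to $\lceil u_m/D(a,b)\rceil$. Otherwise $n_{mj}=M_{mj}$. Present the $L_m$ offers in uniformly random order.

**Step 2 (Check).** Let $\hat\mu_j$ be the mean outcome of this epoch's main offers of $j$, and let $\hat\mu_A=\min_{l\in A_m}\hat\mu_l$.

- In an ordinary epoch, put $z_j=\hat\mu_j+1/n_{mj}$ and $y_j=\hat\mu_A-\varepsilon_m-h_j/m$. An excluded product $j$ *passes* if $z_j<y_j$ and $n_{mj}D(z_j,y_j)\ge u_m$. The next epoch is an audit if and only if some excluded product fails.
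- After an audit, the next epoch is ordinary. If $\hat\mu_A-\hat\mu_j<(4m+2)d_{mj}$ for some excluded $j$, then *reset*: put $A_{m+1}=\mathcal N$ and skip Step 3.

**Step 3 (Split).** Let $A_{m+1}$ be the smallest nonempty $B\subseteq A_m$ such that $\hat\mu_l-\hat\mu_j\ge3\varepsilon_m$ for all $l\in B$ and $j\in A_m\setminus B$. Such sets are nested and include $A_m$. Newly excluded products receive the margin $\varepsilon_m$, and the others keep their margins.

### 4.2 Performance Guarantee

**Theorem 1.** *For each $N\ge2$ there are constants $m_0$ and $C_N$ such that TA has the following properties for every $\mu\in[0,1]^N$. Write $s=\max_j\Delta_j$.*

*(i) $g_{t+1}(\mu)\le g_t(\mu)$ for every $t\ge1$. Moreover, $g_1=\dots=g_N=\frac1N\sum_j\Delta_j$ and $g_{N+1}\le g_N-s^2/(2N^2)$.*

*(ii) $r(t;\mu)\le C_N\sqrt t\,e^{3\sqrt{\ln t}}$ for every $t\ge1$.*

*(iii) $\limsup_t r(t;\mu)/\ln t\le c(\mu)$. For $\mu\in(0,1)^N$, the ratio converges to $c(\mu)$.*

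The delicate case in (i) is a near tie among all products. The gain from reducing exploration is then only of order $s^2$, while a mistaken exclusion can cost order $s$. We show that the first-order effects of these mistakes cancel by symmetry.

## 5 Value of Pooling Information

### 5.1 Semi-Oracle

**Theorem 2.** *Let the base algorithm be TA.*

*(i) $G_1\ge0$ for every $T$ and every arrival distribution. The inequality is strict if $T>N$ and some cluster has at least two profiles.*

*(ii) Let $p_i=P_k/I_k$ for $i\in\mathcal I_k$, with the $P_k$ fixed. For every $T\ge1$, $G_1$ is nondecreasing and concave in each $I_k$. Both properties are strict if $T>N$.*

*(iii) Fix $\mu^1,\dots,\mu^K$. As $\min_ip_iT\to\infty$, with $I$ and the arrival distribution free to vary,*
$$G_1=\sum_kc(\mu^k)\Big[\sum_{i\in\mathcal I_k}\ln(p_iT)-\ln(P_kT)\Big]+o\Big(\sum_i\ln(p_iT)\Big).$$

Part (ii) is Theorem 1 of BMS with the true gap in place of the surrogate and without the condition $T>eI_k/P_k$. Part (i) removes both thresholds of their Theorem A.1. In part (iii), their bound becomes an asymptotic equality, and the semi-oracle coefficient $\sum_j8/\Delta^k_j$ falls to $c(\mu^k)$. The data-intensive policy attains the Lai–Robbins constant here, so the gain does not come from a weak benchmark.

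Logarithmic regret alone does not give these conclusions.

**Proposition 1.** *Let the base algorithm be UCB1, with one cluster, uniform arrivals, and two products with $0<\mu_2<\mu_1<1$. There are arbitrarily large integers $I<I'$ such that, for $T=II'$, the gap $G_1$ is strictly smaller with $I'$ profiles than with $I$ profiles. For this $T$, the gap is also not concave in the number of profiles.*

**Remark 1.** The weak inequalities in Theorem 2(i)–(ii) extend to the full model of BMS, with prices, larger assortments, and MNL or independent demand. Treat each assortment as an arm, and give TA a coin whose success probability is the realized revenue divided by a fixed upper bound. Regret remains concave and logarithmic. We do not claim the optimal constant in that model.

### 5.2 Pooling in the Short-Term

Now let $p_i=1/I$, and hold the shares $P_k$ and vectors $\mu^k$ fixed. Then $R_{d\text{-}int}=I\sum_kP_kf_k(1/I)$, which is defined for real $I\ge1$. Put
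$$\gamma=\sum_kP_k\Big(\mu^k_*-\frac1N\sum_j\mu^k_j\Big),\qquad \Phi(n)=\frac1n\sum_kP_k\,\mathbb E\,r(\mathrm{Poisson}(n);\mu^k).$$
Thus $\gamma$ is the regret per customer of random offers. We have $\delta\le\gamma$, with equality exactly when all coordinates of $\bar\mu$ agree.

**Theorem 3.** *Let the base algorithm be TA and let arrivals be uniform.*

*(i) $G_2=0$ for $T\le N$. For each $T>N$, $G_2$ is strictly increasing and strictly concave in $I$. It is positive for all large $I$ if $\delta<\gamma$, and negative for all $I$ if $\delta=\gamma$.*

*(ii) If $0<\delta<\gamma$, the equation $\Phi(n)=\delta$ has a unique solution $n^*>0$. For each $\xi\in(0,1)$ and all sufficiently large $I$,*
$$G_2>0\ \text{ for }N<T\le(1-\xi)n^*I,\qquad G_2<0\ \text{ for }T\ge(1+\xi)n^*I.$$

In Theorem 2 of BMS, $K=N$, cluster $k$ prefers product $k$ by a common gap $\Delta$, and $P_1$ is the largest share. There $\delta=(1-P_1)\Delta$ and $\gamma=(1-1/K)\Delta$, so part (ii) applies whenever $1/K<P_1<1$. If the vectors $\mu^k$ are permutations of one another, $\Phi$ does not depend on the shares. In that case $n^*$ increases from $0$ to $\infty$ as $P_1$ moves from $1/K$ to $1$.

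## 6 Conclusion

Diminishing returns to pooling can fail under UCB1, but they hold exactly under a suitable asymptotically optimal algorithm. TA is a theoretical construction: $m_0$ and $C_N$ are large, and we do not propose it for practice. As in BMS, the semi-oracle is given the clusters. We have not analyzed their dynamic clustering policy, and we leave open whether Theorem 2(ii) holds for Thompson Sampling on a fixed instance.

## References

Auer, P., Cesa-Bianchi, N. and Fischer, P. (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47, 235–256.

Bernstein, F., Modaresi, S. and Sauré, D. (2019). A dynamic clustering approach to data-driven assortment personalization. *Management Science* 65(5), 2095–2115. Numbering follows the version of September 7, 2017.

Bousquet, O., Daniely, A., Kaplan, H., Mansour, Y., Moran, S. and Stemmer, U. (2022). Monotone learning. *COLT*.

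Gentile, C., Li, S. and Zappella, G. (2014). Online clustering of bandits. *ICML*.

Jin, T., Tang, J., Xu, P., Huang, K., Xiao, X. and Gu, Q. (2021). Almost optimal anytime algorithm for batched multi-armed bandits. *ICML*.

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6, 4–22.

Lakshmivarahan, S. and Thathachar, M. A. L. (1973). Absolutely expedient learning algorithms for stochastic automata. *IEEE Trans. Systems, Man, and Cybernetics* 3, 281–286.

Lee, C.-W., Liu, Q., Abbasi-Yadkori, Y., Jin, C., Lattimore, T. and Szepesvári, C. (2023). Context-lumpable stochastic bandits. *NeurIPS*.

Lu, C. and Zhang, Z. (2026). Optimal online regret for context-lumpable bandits. arXiv:2610.18258.

Maillard, O.-A. and Mannor, S. (2014). Latent bandits. *ICML*.

Mansour, Y., Slivkins, A. and Wu, Z. S. (2018). Competing bandits: Learning under competition. *ITCS*.

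Pal, S., Suggala, A. S., Shanmugam, K. and Jain, P. (2023). Optimal algorithms for latent bandits with cluster structure. *AISTATS*.

Russo, L. (1981). On the critical percolation probabilities. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 56, 229–237.

Sellke, M. and Slivkins, A. (2021). The price of incentivizing exploration: A characterization via Thompson sampling and sample complexity. *EC*.

## Appendix A Proofs

**Preliminaries for Theorem 1.** Draw the outcomes in advance as a table of independent Bernoulli entries. Each product has one entry for Step 0, and $v_m$ pilot entries and $M_m$ main entries for each epoch $m$. Offers read the appropriate entries in order.

Let $x_{mj}$ be the number of pilot and main offers of $j$ in epoch $m$, divided by $L_m$. For active $j$, it equals
$$\sigma_m:=(v_m+M_m)/L_m=m^{-3}+O(\sqrt m\,e^{-m^2}).$$
Put $\beta_m=e^{-(m+3)^2}$.

We require finitely many numerical inequalities for all $m\ge m_0$. Each holds for large $m$ and involves only $m$ and $N$, and we choose $m_0$ accordingly. In particular, $\varepsilon_m$ is decreasing and at most $1$. Since $h_j\ge\varepsilon_{m-1}$, we may also assume
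$$d_{mj}\ge\varepsilon_m,\qquad M_{mj}\le\min\{M_m,\,32m^7h_j^{-2}\},\qquad N\sigma_m\le\tfrac12,\qquad \sigma_m-\sigma_{m+1}\ge m^{-4}.\tag{A.1}$$
So the schedule fits in the epoch and the table is large enough.

If epoch $m$ does not end in a reset, then
$$x_{m+1,j}\le x_{mj}/2\qquad\text{for all }j\notin A_{m+1}.\tag{A.2}$$
Indeed, if $j\notin A_m$, then $n_{m+1,j}\le M_{m+1,j}\le2M_{mj}\le2e^mn_{mj}$. If $j\in A_m$, then $n_{m+1,j}\le32(m+1)^7\varepsilon_m^{-2}\le e^mM_m$. In both cases the number of pilot and main offers grows by a factor of at most $2e^m$, whereas $L_{m+1}\ge e^{2m}L_m$.

For nonempty $A\subseteq\mathcal N$, let $w(A)$ be the expected purchase probability of the highest-ranked product in $A$. Let $s(A)=\max_A\mu-\min_A\mu$. Call $A$ a *top set* if each of its products is strictly better than each product outside it.

**Lemma 1.** *We have $\sum_{j\in A}(w(A)-\mu_j)\ge s(A)^2/N$. If $A'\subseteq A$ and $A'$ is a top set, then $w(A')\ge w(A)$.*

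*Proof.* Let $\pi_j$ be the probability that $j$ ranks first in $A$. For $j\ne l$ in $A$, let $Z$ count the Step 0 purchases in $A\setminus\{j,l\}$. When $j$ and $l$ have the same outcome, they are equally likely to rank first. Hence
$$\pi_j-\pi_l=\big[\mu_j(1-\mu_l)-\mu_l(1-\mu_j)\big]\,\mathbb E\frac1{1+Z}=(\mu_j-\mu_l)\,\mathbb E\frac1{1+Z}.$$
Since $1+Z\le N$,
$$\sum_{j\in A}(w(A)-\mu_j)=\sum_{j<l}(\pi_j-\pi_l)(\mu_j-\mu_l)\ge s(A)^2/N.$$
For the second claim, the highest-ranked product of $A$ either is also that of $A'$ or is worse than every product in $A'$. □

Call state $m$ *good* if $\min_{A_m}\mu-\mu_j\ge h_j/m$ for every excluded $j$. The active set of a good state is a top set, and a state with $A_m=\mathcal N$ is good.

Let $E_m$ be the event of an estimation error in epoch $m$. This means that $|\hat\mu_j-\mu_j|>\varepsilon_m$ for some active $j$, or that the epoch is an audit and $|\hat\mu_j-\mu_j|>d_{mj}$ for some excluded $j$. Let $\Omega_m$ be the event that state $m$ is good and $E_m$ does not occur.

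**Lemma 2.** *On $\Omega_m$ there is no reset, $A_{m+1}\subseteq A_m$, state $m+1$ is good, and $s(A_{m+1})\le3N\varepsilon_m$. For every $\mu$, $\mathbb P(\Omega_m^c)\le\beta_m$. These statements remain true if any one table entry is overwritten by a fixed value in $\{0,1\}$.*

*Proof.* Suppose $E_m$ does not occur. A product excluded in Step 3 is then worse than all retained products by at least $\varepsilon_m$, so it meets the condition for state $m+1$. Consecutive ordered estimates within the retained set differ by less than $3\varepsilon_m$. The true means in that set therefore span at most $3N\varepsilon_m$.

In an audit without error, $\hat\mu_A-\hat\mu_j$ is within $2d_{mj}$ of $\min_{A_m}\mu-\mu_j$. Also, $h_j/m=(4m+4)d_{mj}$ and $h_j/(m+1)=4m\,d_{mj}$. So a good state is not reset, which proves the first sentence of the lemma. The same identities show that *any* audit without error produces a good state, whether or not it resets.

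By Hoeffding's inequality, a mean of at least $m^3/d^2$ entries deviates by more than $d/2$ with probability at most $2e^{-m^3/2}$. Overwriting one entry moves it by at most $d^2/m^3\le d/2$. Thus, given earlier epochs, $E_m$ has probability at most $2Ne^{-m^3/2}$.

Next suppose that epoch $m$ is ordinary and its state is not good, and choose an excluded $j$ that violates the condition. Condition on earlier epochs and on the estimates of the active products, and suppose $E_m$ does not occur. Then $\mu_j>y_j$. The mean $z$ of the *original* main entries read for $j$ satisfies $z\le z_j$, even if one entry was overwritten. So passing requires $z<y_j$ and $n_{mj}D(z,y_j)\ge u_m$. By the Chernoff bound, this has probability at most $e^{-u_m}$.

Finally, suppose state $m$ is not good. The initial state is good, so there is a last epoch $\kappa<m$ with an error. None of the states $\kappa+1,\dots,m$ is good, and none of the epochs $\kappa+1,\dots,m-1$ is an audit. Hence all tests passed in epochs $\kappa+1,\dots,m-2$. Since $u_i=(i+6)^2-(i+5)^2$,
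$$\mathbb P(\text{state }m\text{ is not good})\le e^{-(m+4)^2}\sum_{\kappa\ge m_0}2Ne^{(\kappa+6)^2-\kappa^3/2}\le e^{-(m+4)^2}.$$
Adding $\mathbb P(E_m)$ gives at most $\beta_m$. □

**Proof of Theorem 1(i).** The case $s=0$ is trivial, so assume $s>0$. Let $\mu^{av}=\frac1N\sum_j\mu_j$.

The offers of an epoch are fixed in advance and presented in random order. All its customers therefore have the same expected reward. The ranking is independent of the states and of the $x_{mj}$, so this reward is $\mathbb E\rho_m$, where
$$\rho_m=w(A_m)-\sum_jx_{mj}\big(w(A_m)-\mu_j\big).$$

Each customer in Step 0 has expected reward $\mu^{av}$. By Lemma 1 and (A.1),
$$\rho_{m_0}-\mu^{av}=(1-N\sigma_{m_0})\big(w(\mathcal N)-\mu^{av}\big)\ge s^2/(2N^2).$$
It remains to prove that $\mathbb E\rho_{m+1}\ge\mathbb E\rho_m$.

*Case 1: $s\ge1/L_m$.* On $\Omega_m$, the set $A'=A_{m+1}$ is a top set contained in $A_m$. Since $\sum_jx_{mj}\le1$ and $w(A')\ge w(A_m)$, replacing $w(A_m)$ by $w(A')$ can only increase $\rho_m$. Therefore
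$$\rho_{m+1}-\rho_m\ge\sum_j(x_{mj}-x_{m+1,j})\big(w(A')-\mu_j\big)\ge\frac{s(A')^2}{Nm^4}+\frac1{2L_m}\sum_{j\notin A'}\big(\min_{A'}\mu-\mu_j\big).$$
The second inequality uses Lemma 1 and (A.1) for $j\in A'$. For $j\notin A'$ it uses (A.2) and $x_{mj}\ge1/L_m$.

Either $s(A')\ge s/2$, or a worst product lies outside $A'$ and is more than $s/2$ below $\min_{A'}\mu$. In both cases the right side is at least $s/(4Nm^4L_m)$. Off $\Omega_m$, the difference is at least $-s$. As $L_m\beta_m\le e^{-6m}$,
$$\mathbb E(\rho_{m+1}-\rho_m)\ge s\Big[\frac{1-\beta_m}{4Nm^4L_m}-\beta_m\Big]>0.$$

*Case 2: $s<1/L_m$.* For $i\in\{m,m+1\}$, let $Y_{ij}$ be the fraction of all offers in epoch $i$ that go to $j$. Put
$$Y^0_{ij}=\sigma_i+(1-N\sigma_i)\mathbf 1\{j\text{ ranks first in }\mathcal N\},\qquad \psi_{ij}=Y_{ij}-Y^0_{ij}.$$
Then $|\psi_{ij}|\le1$, $\sum_j\psi_{ij}=0$, and $\psi_{ij}=0$ whenever $A_i=\mathcal N$.

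Let $\rho^0_i=\sum_j\mu_j\,\mathbb EY^0_{ij}$. Lemma 1 and (A.1) give
$$\rho^0_{m+1}-\rho^0_m=(\sigma_m-\sigma_{m+1})\,N\big(w(\mathcal N)-\mu^{av}\big)\ge\frac{s^2}{Nm^4}.\tag{A.3}$$

To bound $\mathbb E\psi_{ij}$, consider the instances
$$\mu_l(\theta)=\mu^{av}+\theta(\mu_l-\mu^{av}),\qquad 0\le\theta\le1.$$
At $\theta=0$ all products are identical. The algorithm treats their labels symmetrically, so $\mathbb E_0\psi_{ij}=0$.

Along this path the means span less than $1/L_m<\varepsilon_m/(m+1)$. Hence a good state $m$ or $m+1$ must have active set $\mathcal N$. By Lemma 2, $\mathbb P_\theta(A_i\ne\mathcal N)\le\beta_m$, even after one entry is overwritten.

The variable $\psi_{ij}$ depends on the tie-breaking and on at most $N+\sum_{\kappa\le m}L_\kappa/2\le2L_m$ table entries. Its expectation is multilinear in the means of those entries. Writing $l(X)$ for the product to which entry $X$ belongs,
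$$\frac{d}{d\theta}\mathbb E_\theta\psi_{ij}=\sum_X(\mu_{l(X)}-\mu^{av})\Big(\mathbb E_\theta[\psi_{ij};\,X\text{ set to }1]-\mathbb E_\theta[\psi_{ij};\,X\text{ set to }0]\Big).$$
Each of the two expectations on the right is at most $\beta_m$ in absolute value. Integrating over $\theta$ gives $|\mathbb E\psi_{ij}|\le4L_m\beta_ms$. Consequently
$$|\mathbb E\rho_i-\rho^0_i|=\Big|\sum_j(\mu_j-\mu^{av})\,\mathbb E\psi_{ij}\Big|\le4NL_m\beta_ms^2.$$
Since $8NL_m\beta_m<1/(Nm^4)$, (A.3) yields $\mathbb E\rho_{m+1}>\mathbb E\rho_m$. □

**Proof of Theorem 1(ii).** Here $C$ denotes constants depending only on $N$. Fix $j$ with $\Delta_j>0$, and let $\kappa_j$ be the least $\kappa\ge m_0$ with $3N\varepsilon_\kappa<\Delta_j$. A top set contains every optimal product, so Lemma 2 gives
$$\mathbb P(j\in A_m)\le\beta_{m-1}\qquad\text{for }m>\kappa_j.\tag{A.4}$$
If $j$ is excluded with margin $\varepsilon_\kappa$, it was active in epoch $\kappa$. Hence, for every $m$ and every integer $\kappa'\ge\kappa_j$,
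$$\mathbb E\big[h_j^{-2}\,\mathbf 1\{j\notin A_m,\ h_j<\varepsilon_{\kappa'}\}\big]\le\sum_{\kappa>\kappa'}e^{\kappa^2}\beta_{\kappa-1}\le e^{-\kappa'}.\tag{A.5}$$

Take $\kappa'=\kappa_j$. In any epoch $m>\kappa_j$, the expected number of offers of $j$ is at most
$$L_m\beta_{m-1}+v_m+32m^7(e^{\kappa_j^2}+1)\le Cm^7L_{\kappa_j}.$$
Through the end of any epoch $m$, it is therefore at most $Cm^8L_{m'}$, where $m'=\min\{m,\kappa_j\}$.

If $m'=m_0$, then $\Delta_jL_{m'}\le C$. Otherwise $\Delta_j\le3N\varepsilon_{m'-1}$, so $\Delta_jL_{m'}\le Cm^3e^{m^2/2+m}$. The regret through epoch $m$ is thus at most $Cm^{11}e^{m^2/2+m}$.

If customer $t$ falls in an epoch $m>m_0$, then $t\ge L_{m-1}$, so $m\le1+\sqrt{\ln t}$. This gives (ii). Earlier customers are covered by enlarging $C_N$. □

**Proof of Theorem 1(iii).** Now constants, and the meaning of "large $m$", may depend on $\mu$. Let $A^*$ be the set of optimal products. By Lemma 2, $\mathbb P(A_m\ne A^*)\le\beta_{m-1}$ for large $m$.

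Let $\mathcal T_m$ be the event that $A_m=A^*$, epoch $m$ is ordinary, and all pilot means of epoch $m-1$ are within $\eta_m$ of the truth. By Hoeffding's inequality, the last condition fails with probability $O(e^{-m^{1/4}})$.

Consider a suboptimal $j$ on $\mathcal T_m$, with $m$ large. The numbers $a,b$ in Step 1 satisfy
$$\mu_j+2\eta_m\le a\le\mu_j+4\eta_m<\mu_*-3\eta_m\le b\le\mu_*-\eta_m .$$
Thus $D(a,b)$ is bounded away from zero, and $D(a,b)\le\ln\frac1{1-b}\le\ln m$. Since $M_{mj}\ge m^7$, the upper limit on $n_{mj}$ is not binding. It follows that
$$\frac m{\ln m}\le\frac{u_m}{D(a,b)}\le n_{mj}\le\frac{u_m}{D(\mu_j+4\eta_m,\,\mu_*-3\eta_m)}+2+e^{-m}M_{mj}.\tag{A.6}$$

If $E_m$ does not occur and $\hat\mu_j\le\mu_j+\eta_m$, then $z_j\le a<b\le y_j$, so $j$ passes. The event $\hat\mu_j>\mu_j+\eta_m$ has conditional probability at most $\exp(-2m^{3/4}/\ln m)$.

An audit in epoch $m+1$ requires a failed test in an ordinary epoch $m$. So it requires $A_m\ne A^*$, an inaccurate pilot, the event $E_m$, or one of these deviations. Therefore $\mathbb P(\mathcal T_m^c)=O(e^{-m^{1/4}})$.

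Apply (A.5) with $\kappa'=\lfloor m^{1/16}\rfloor$, and note that $\varepsilon_{\kappa'}^{-2}\le e^{m^{1/8}}$. This gives
$$\mathbb E\big[M_{mj}\,(e^{-m}+\mathbf 1_{\mathcal T_m^c})\,\mathbf 1\{j\notin A_m\}\big]\le32m^7\Big[e^{m^{1/8}}\,O(e^{-m^{1/4}})+2e^{-\kappa'}\Big]\to0.$$

Combining this with (A.4) and (A.6), the expected number of offers of $j$ in epoch $m$ is at most $\big(2/D(\mu_j,\mu_*)+o(1)\big)m$. Here $1/\infty=0$ when $\mu_*=1$. Summing through epoch $m$ gives $\big(1/D(\mu_j,\mu_*)+o(1)\big)m^2$. Since $\ln t\ge(m-1)^2$ during epoch $m$, the upper bound follows. The Lai–Robbins theorem supplies the matching lower bound. □

**Proof of Theorem 2.** For $T\le N$, each $f_k$ is linear and $G_1=0$. For $T>N$, differentiating the binomial expectation twice gives
$$f_k''(p)=T(T-1)\,\mathbb E\big[g_{B+2}(\mu^k)-g_{B+1}(\mu^k)\big],\qquad B\sim\mathrm{Bin}(T-2,p).$$
By Theorem 1(i), every difference is nonpositive, and the one at $B=N-1$ is negative. So $f_k$ is strictly concave on $[0,1]$. Since $f_k(0)=0$, it is strictly subadditive, and (1) gives part (i).

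For part (ii), $G_1$ depends on $I_k$ only through $\varphi(I_k)$, where $\varphi(x)=xf_k(P_k/x)$. With $p=P_k/x$ and $x>1$,
$$\varphi'(x)=f_k(p)-pf_k'(p)>0,\qquad \varphi''(x)=p^2f_k''(p)/x<0.$$

For part (iii), Jensen's and Chebyshev's inequalities give
$$\Big(1-\frac4{pT}\Big)\,r(\lfloor pT/2\rfloor;\mu^k)\le f_k(p)\le r(\lceil pT\rceil;\mu^k)\qquad\text{for }pT\ge4.$$
By Theorem 1(iii), $f_k(p)=(c(\mu^k)+o(1))\ln(pT)$ as $pT\to\infty$. Substitute this in (1), and use $\ln(P_kT)\le\sum_{i\in\mathcal I_k}\ln(p_iT)$, which holds once every $p_iT\ge2$. □

**Proof of Proposition 1.** Write $r(t)$ for the regret of UCB1 and $\Delta=\mu_1-\mu_2$. For customer $x$, the index of a product with $q$ earlier offers is its sample mean plus $\sqrt{2\ln(x-1)/q}$.

By the two results quoted in Section 3, $r(t)=\Theta(\ln t)$. So there is $c_1>0$ such that $r(2t)-r(t)\ge c_1$ for infinitely many $t$. Fix a large such $t$, and put $Q=\lceil8\ln(2t)/\Delta^2\rceil$.

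Let $\mathcal G$ be the event that, for both products and all $q\le2t$, the mean of the first $q$ outcomes differs from the true mean by less than $\sqrt{2\ln t/q}$. Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le8t^{-3}$.

On $\mathcal G$, for customers in $(t,2t]$, the index of product 1 exceeds $\mu_1$. The index of product 2 is below $\mu_1$ once it has $Q$ offers. So product 2 is offered in this range only while it has fewer than $Q$ earlier offers, and in runs of length at most $Q$.

Suppose a run starts at $x\ge t+2$, after $q<Q$ offers of product 2 with $z$ purchases. At customer $x-1$, product 1 was chosen and had at least $t-Q$ earlier offers. With $\omega=2\sqrt{2\ln(2t)/(t-Q)}$, we obtain
$$\frac zq+\sqrt{\frac{2\ln(x-1)}q}>\mu_1,\qquad \frac zq+\sqrt{\frac{2\ln(x-2)}q}<\mu_1+\omega .$$
On $[t,2t]$, the derivative of $\sqrt{2\ln x/q}$ is at least $1/(2t\sqrt{2Q\ln 2t})$. For each pair $(q,z)$, the two inequalities therefore confine $x$ to a deterministic interval of length $O(\sqrt t\,\ln^{3/2}t)$.

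Hence, on $\mathcal G$, all offers of product 2 in $(t,2t]$ lie in at most $Q^2+1$ deterministic intervals of length at most $t^{2/3}$. The event $\mathcal G^c$ contributes at most $8t^{-2}$ to $r(2t)-r(t)$. So one of these intervals, say $(a,b]\subseteq(t,2t]$, satisfies $r(b)-r(a)\ge c_2/\ln^2t$ for a constant $c_2>0$.

Take $I=a-\lceil t^{2/3}\rceil$, $I'=b+\lceil t^{2/3}\rceil$ and $T=II'$. With $I$ profiles, each has $I'$ expected customers. With $I'$ profiles, each has $I$ expected customers. Binomial deviations of size $t^{2/3}$ have probability $e^{-\Omega(t^{1/3})}$, so
$$R_{d\text{-}int}(I)-R_{d\text{-}int}(I')\ge I\,r(b)-I'r(a)-o(1)\ge\frac{c_2I}{\ln^2t}-O(t^{2/3}\ln t)>0.$$
The semi-oracle regret does not depend on the number of profiles, which proves the first claim. A concave sequence that strictly decreases somewhere tends to $-\infty$. Since $R_{d\text{-}int}\ge0$, concavity also fails. □

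**Proof of Theorem 3.** For $T\le N$, both policies have regret $T\gamma$. Let $T>N$ and $\bar s=\max_j\bar\mu_j-\min_j\bar\mu_j$.

The calculation for $\varphi$ above shows that $R_{d\text{-}int}$ is strictly increasing and strictly concave in $I$. Its limit is $\sum_kP_kf_k'(0)=T\gamma$. The regret $R_{pool}$ does not depend on $I$, and it equals $T\gamma$ if $\bar s=0$. In general, Theorem 1(i) gives
$$R_{pool}\le T\gamma-\frac{(T-N)\bar s^2}{2N^2}\le T\Big(\gamma-\frac{\bar s^2}{2N^2(N+1)}\Big).\tag{A.7}$$
Since $\delta<\gamma$ exactly when $\bar s>0$, this proves part (i).

For part (ii), let $F_k(n)=\mathbb E\,r(X;\mu^k)$ with $X\sim\mathrm{Poisson}(n)$. For $n>0$,
$$F_k''(n)=\mathbb E[g_{X+2}(\mu^k)-g_{X+1}(\mu^k)]<0.$$
Also $F_k(0)=0$, $F_k'(0)=g_1(\mu^k)$, and $F_k(n)=o(n)$. Hence $\Phi$ decreases continuously and strictly from $\gamma$ to $0$, and $n^*$ exists and is unique.

Conditioning on the number of earlier visits by each customer's profile gives
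$$R_{d\text{-}int}=\sum_{t=1}^T\sum_kP_k\,\mathbb E\,g_{1+\mathrm{Bin}(t-1,1/I)}(\mu^k).\tag{A.8}$$
The summands are nonincreasing in $t$, so $R_{d\text{-}int}/T$ is nonincreasing in $T$. Each $r(\cdot\,;\mu^k)$ is 1-Lipschitz, so Poisson convergence gives $R_{d\text{-}int}/T\to\Phi(n)$ when $I\to\infty$ and $T/I\to n>0$.

We now treat three ranges of $T$.

*Short seasons.* Since $\mathbb P(\mathrm{Bin}(t-1,1/I)\ge N)\le(T/I)^N$, equation (A.8) gives $R_{d\text{-}int}/T\ge\gamma-(T/I)^N$. By (A.7), there is $c_0>0$, independent of $I$, such that $G_2>0$ for $N<T\le c_0I$.

*Intermediate seasons.* Uniformly over $c_0I\le T\le(1-\xi)n^*I$, we have $R_{d\text{-}int}/T\ge\Phi((1-\xi)n^*)-o(1)$. Theorem 1(ii) gives $R_{pool}/T=\delta+o(1)$ uniformly over the same range. Since $\Phi((1-\xi)n^*)>\delta$, it follows that $G_2>0$ for large $I$.

*Long seasons.* For $T\ge(1+\xi)n^*I$ and large $I$,
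$$R_{d\text{-}int}/T\le\Phi((1+\xi)n^*)+o(1)<\delta\le R_{pool}/T,$$
so $G_2<0$. □
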